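# Optimal accuracy of covariance parameter estimation for monotone and convex Matérn processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian processes under inequality constraints, existing fixed-domain results give the same guarantees to the ordinary and the constrained likelihood. We study how far this agreement extends, for a Matérn process of smoothness $\nu>\kappa$ conditioned to be monotone ($\kappa=1$) or convex ($\kappa=2$) on a large cube $[0,T]^d$. The answer is governed by $N=T^{d(2\nu+d)/(2\nu+d-2\kappa)}$. For $d=1$, with unknown variance and correlation length, we prove a minimax lower bound of order $N^{-1/2}$ for both parameters. In the limit of dense observations, constrained maximum likelihood attains this bound, which is polynomially smaller than the optimal error $T^{-1/2}$ without constraints. In the same limit, the ordinary estimator of the correlation length approaches the largest value allowed, whatever the true value. For any $d$, with known correlation length and $n\ge6^d$ points on a regular grid, the ordinary variance estimator is consistent as $T\to\infty$ if $n/N\to\infty$ and diverges if $n/N\to0$. The constrained estimator is consistent even for fixed $n$.

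## 1 Introduction

Gaussian process (GP) models are often used for functions known to be bounded, monotone or convex. Maatouk and Bay (2017) imposed such constraints on the whole input space through a finite-dimensional approximation. López-Lopera et al. (2018) extended that construction and proposed to estimate covariance parameters by constrained maximum likelihood (CML). Since CML requires Gaussian orthant probabilities, one would like to know what it can gain over ordinary maximum likelihood (ML).

The available theory suggests a small gain. On a fixed domain, López-Lopera et al. (2018) proved that consistency of ML survives the conditioning, and that CML is consistent under a slightly stronger hypothesis. Bachoc et al. (2019) proved that both estimators have the unconstrained limit distribution, for a variance parameter and for the microergodic Matérn parameter. To our knowledge, that work is the closest to ours.

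These results leave two questions open. In low dimension, the Matérn variance and correlation length cannot be estimated consistently on a fixed domain (Zhang, 2004), so an error remains however dense the data are. Without constraints, this error decreases with the size of the domain at the classical square-root rate (see Mardia and Marshall, 1984; Zhang and Zimmerman, 2005). The first question is how a constraint changes it. Moreover, the argument of López-Lopera et al. divides by the probability of the constraint, which can be very small. The second question is how many observations are needed before that factor is harmless.

We address both questions for Matérn processes of smoothness $\nu>\kappa$. On $[0,T]$, with dense data, we show that the optimal error is of order

$$T^{-\frac12\,\frac{2\nu+1}{2\nu+1-2\kappa}},$$

that CML attains it, and that ML is inconsistent as $T\to\infty$. The usual kernels give the following rates.

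| Kernel | No constraint | Monotonicity | Convexity |
|---|---|---|---|
| Matérn 3/2 | $T^{-1/2}$ | $T^{-1}$ | not covered ($\nu<2$) |
| Matérn 5/2 | $T^{-1/2}$ | $T^{-3/4}$ | $T^{-3/2}$ |

For a known correlation length and grid designs in any dimension, we then locate the sample size at which ML starts to work. We also bound from below the number of knots needed by the finite-dimensional version of CML.

Several ideas in the proofs come from elsewhere. In one dimension, the probability of the constraint is a persistence probability for a derivative of the process. Feldheim et al. (2021) showed that such probabilities can decay superexponentially, by balancing a tail bound against a small ball bound, and Lemma A.1 rests on a similar balance. Zhou et al. (2020) studied the related displacement of mass in truncated Gaussian vectors. For estimation rates we need a finer quantity, namely a lower bound on the fluctuations of the conditioned process (Lemma A.3). We obtain it from a perturbation that is switched off near the constraint, a device used for hard-core models by Richthammer (2007) and Miloš and Peled (2015). The passage from Hellinger bounds to rates follows Ibragimov and Has'minskii (1981).

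Section 2 introduces the model. Section 3 treats joint estimation in one dimension, and Section 4 treats finite designs in any dimension. Section 5 concludes, and Appendix A contains the supporting lemmas.

## 2 Matérn processes with shape constraints

### 2.1 Model and estimators

Let $d\ge1$, $\kappa\in\{1,2\}$, $\nu>\kappa$ and $s=\nu+d/2$. Let $k$ be the Matérn correlation function, with Fourier transform proportional to $(1+|\omega|^2)^{-s}$. Let $Y$ be a zero-mean GP on $[0,T]^d$ with covariance $\sigma^2k(\theta(x-x'))$, where

$$\sigma^2\in(0,\infty),\qquad \theta\in[\theta_-,\theta_+],\qquad 0<\theta_-<\theta_+<\infty .$$

Thus $1/\theta$ is the correlation length. Taking $T$ large is equivalent to taking a short correlation length on the unit cube.

The trajectories of $Y$ are $C^\kappa$. For $\kappa=1$, let $\mathcal E$ be the set of $C^1$ functions that are non-decreasing in each variable. For $\kappa=2$, let it be the set of convex $C^2$ functions. In both cases $\mathcal E$ is a closed convex cone, so $P(Y\in\mathcal E)$ does not depend on $\sigma$.

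Let $\mathcal L_n(\sigma^2,\theta)$ be the Gaussian log likelihood of $\mathbf Y_n=[Y(x_1),\dots,Y(x_n)]^\top$. The constrained log likelihood of López-Lopera et al. (2018) is

$$\mathcal L_{\mathcal C,n}(\sigma^2,\theta)=\mathcal L_n(\sigma^2,\theta)+\log P_{\sigma^2,\theta}(Y\in\mathcal E\mid \mathbf Y_n)-\log P_{\sigma^2,\theta}(Y\in\mathcal E).\tag{1}$$

The ML and CML estimators are maximisers of $\mathcal L_n$ and $\mathcal L_{\mathcal C,n}$. The true parameters are $(\sigma_*^2,\theta_*)$. We set

$$M=T^{s/(s-\kappa)},\qquad N=M^d,$$

so that $N/T^d\to\infty$ as $T\to\infty$.

The positive constants $c,C,T_0$ depend only on $d,\nu,\kappa,\theta_-,\theta_+$, and may change from line to line. **All statements assume $T\ge T_0$.**

### 2.2 Rescaling and notation

Write $Y(Tx)=\varphi U(x)$, where $U$ has covariance

$$K_\theta(x-x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}S_\theta(\omega)\,d\omega,\qquad S_\theta(\omega)=N^{-1}\big(\theta^2+|\omega|^2/T^2\big)^{-s}.$$

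Here $\varphi^2$ is a known multiple of the microergodic parameter $\sigma^2\theta^{2\nu}$. Let $P_\theta$ be the law of $U$ on $[0,1]^d$. We keep the symbol $\mathcal E$ for the constraint on this cube.

Call a zero-mean Gaussian law $P$ on $C^\kappa([0,1]^d)$ *admissible* if its covariance lies between $K_{\theta_+}$ and $K_{\theta_-}$ in the positive semi-definite order. All admissible laws have the same reproducing kernel Hilbert space $\mathcal H$, with norms that are equivalent uniformly in $T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $P$, with a subscript $\theta$ when $P=P_\theta$.

The restriction to the cube of a function $f$ in the Sobolev space $H^s(\mathbb R^d)$ satisfies

$$\|f\|^2\le C\int\frac{|\mathcal Ff|^2}{S_{\theta_+}}\le C\Big(N\|f\|_{L^2}^2+M^{-2(\nu-\kappa)}\|f\|_{H^s}^2\Big),\tag{2}$$

where $\mathcal F$ is the Fourier transform.

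For $v\in\mathcal H$, let $\zeta_v$ be the Gaussian linear functional of $U$ with $\operatorname{cov}(\zeta_v,U(x))=v(x)$. Its variance is $\|v\|^2$. A bar denotes conditioning on $\mathcal E$, as in $\bar P$, $\bar{\mathbb E}$ and $\overline{\operatorname{var}}$.

## 3 Estimation of the variance and the correlation length

In this section $d=1$, so that $N=T^{(2\nu+1)/(2\nu+1-2\kappa)}$.

### 3.1 Information in a constrained trajectory

The Hellinger affinity of two laws is $\mathcal A(P,P')=\int\sqrt{dP\,dP'}$. The next proposition shows that the constraint raises the information about $\theta$ from order $T$ to order $N$.

**Proposition 3.1.** *Let $\theta_-\le\theta<\theta'\le\theta_+$ and $\tau=\theta'-\theta$. Then*

$$cN\tau^2\le-\log\mathcal A(\bar P_\theta,\bar P_{\theta'})\le CN\tau^2,\qquad cT\tau^2\le-\log\mathcal A(P_\theta,P_{\theta'})\le CT\tau^2 .$$

*Proof.* By Lemma A.2, $dP_{\theta'}/dP_\theta$ is proportional to $e^{-q/2}$, where $q=\sum_i\lambda_i\zeta_i^2$ and the $\zeta_i$ are independent standard normal variables under $P_\theta$. For $t\in[0,1]$, let $P^t$ be the law proportional to $e^{-tq/2}P_\theta$. Under $P^t$ the $\zeta_i$ are independent with variances $(1+t\lambda_i)^{-1}$. Hence $P^t$ is admissible and equivalent to $P_\theta$.

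Let $\Lambda(t)=\log\mathbb E_\theta[e^{-tq/2}\mathbf 1_{\mathcal E}]$. Then

$$-\log\mathcal A(\bar P_\theta,\bar P_{\theta'})=\tfrac12\Lambda(0)+\tfrac12\Lambda(1)-\Lambda(\tfrac12),$$

which lies between $\frac18\inf\Lambda''$ and $\frac18\sup\Lambda''$. Now $4\Lambda''(t)$ is the variance of $q$ under $P^t(\cdot\mid\mathcal E)$. By Lemma A.4, it lies between $cN\tau^2$ and $CN\tau^2$.

Without conditioning, this variance is $2\sum_i\lambda_i^2(1+t\lambda_i)^{-2}$, which is of order $T\tau^2$ by Lemma A.2. ∎

### 3.2 A lower bound for all estimators

**Proposition 3.2.** *For every parameter $(\sigma_1^2,\theta_1)$ there is a parameter $(\sigma_2^2,\theta_2)$ such that every estimator $\tilde\theta$, even one using the whole trajectory, satisfies*

$$\max_{i=1,2}\ P_{\sigma_i^2,\theta_i}\big(|\tilde\theta-\theta_i|\ge cN^{-1/2}\ \big|\ Y\in\mathcal E\big)\ge\tfrac14 .$$

*The same bound holds for estimators of $\log\sigma^2$. Without conditioning, both bounds hold with $T$ in place of $N$.*

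*Proof.* Choose $\theta_2\in[\theta_-,\theta_+]$ at distance $c_0N^{-1/2}$ from $\theta_1$, and choose $\sigma_2$ so that $\sigma_2^2\theta_2^{2\nu}=\sigma_1^2\theta_1^{2\nu}$. The two parameters have the same $\varphi$.

The total variation distance between the two conditioned laws is at most $(1-\mathcal A^2)^{1/2}$. By Proposition 3.1, this is at most $1/2$ for a small constant $c_0$. Every test between them therefore errs with probability at least $1/4$ under one of the two.

Apply this to the test that selects the parameter nearest to the estimate. The values of $\log\sigma^2$ differ by $2\nu|\log(\theta_2/\theta_1)|\ge cN^{-1/2}$, which gives the second claim. The unconditioned case is identical. ∎

### 3.3 Asymptotic properties of the two estimators

We use the fixed-domain setting of López-Lopera et al. (2018): $n\to\infty$ with $T$ fixed. The bounds below describe the error that remains in this limit.

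**Proposition 3.3.** *Let $(x_i)_{i\ge1}$ be a dense sequence of distinct points of $[0,T]$. Let both likelihoods be maximised over $(0,\infty)\times[\theta_-,\theta_+]$.*

*(i) For every $t>0$,*

$$\limsup_{n\to\infty}P\Big(|\hat\theta_{\rm CML}-\theta_*|+\Big|\log\frac{\hat\sigma^2_{\rm CML}}{\sigma_*^2}\Big|\ge\frac t{\sqrt N}\ \Big|\ Y\in\mathcal E\Big)\le Ce^{-ct^2}.$$

*(ii) Without conditioning, ML satisfies the bound in (i) with $T$ in place of $N$.*

*(iii) Whatever the value of $\theta_*$,*

$$\liminf_{n\to\infty}P\big(\hat\theta_{\rm ML}\le\theta_-+CT/N\ \big|\ Y\in\mathcal E\big)\ge1-C/N .$$

By (ii) and (iii), for $\theta_*>\theta_-$, conditioning destroys the consistency of ML as $T\to\infty$. By (i) and Proposition 3.2, CML has the optimal rate.

*Proof.* **Step 1: expansion of the likelihood.** Parametrise by $(\varphi,\theta)$. Dividing the data by a constant, we may assume $\varphi_*=1$. Let $\mathbf K_\theta$ be the covariance matrix of the data under $P_\theta$, and let

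$$Q_n(\theta)=\mathbf Y_n^\top\mathbf K_\theta^{-1}\mathbf Y_n,\qquad \ell_n(\theta)=\mathcal L_n(1,\theta)-\mathcal L_n(1,\theta_*).$$

For $\theta<\theta'$, the finite-set version of Lemma A.2 gives

$$\ell_n(\theta')-\ell_n(\theta)=a_n-\tfrac12\big(Q_n(\theta')-Q_n(\theta)\big),\qquad 0\le a_n\le CT(\theta'-\theta).\tag{3}$$

It also shows that $Q_n(\theta')-Q_n(\theta)$ is a non-negative Gaussian quadratic form with mean at most $CT(\theta'-\theta)$ under $P_{\theta_*}$. The second moment of such a form is at most three times its squared mean. By Kolmogorov's criterion, the processes $\ell_n$ and $Q_n-Q_n(\theta_*)$ are tight in $C([\theta_-,\theta_+])$.

For each $\theta$, the martingale $e^{\ell_n(\theta)}$ converges a.s. to $dP_\theta/dP_{\theta_*}>0$. Hence $\ell_n$ converges uniformly, in probability, to a continuous version $\ell$ of the log likelihood ratio.

Let $\Psi(x)=x-1-\log x\ge0$ and $W_n=(Q_n(\theta_*)-n)/\sqrt{2n}$. Direct calculation gives

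$$\mathcal L_n(\varphi,\theta)-\mathcal L_n(1,\theta_*)=\ell_n(\theta)+\frac n2\Psi\Big(\frac{Q_n(\theta)}n\Big)-\frac n2\Psi\Big(\frac{Q_n(\theta)}{n\varphi^2}\Big).$$

Expanding the first $\Psi$ term around $1$, we obtain, uniformly in $(\varphi,\theta)$,

$$\mathcal L_n(\varphi,\theta)-\mathcal L_n(1,\theta_*)=\ell(\theta)+\frac{W_n^2}2-\frac n2\Psi\Big(\frac{Q_n(\theta)}{n\varphi^2}\Big)+o_P(1).\tag{4}$$

Since $T$ is fixed and $P_{\theta_*}(\mathcal E)>0$, this also holds under $\bar P_{\theta_*}$.

The variable $Q_n(\theta_*)$ is the $n$th partial sum of the squared standardised innovations, which are i.i.d. The central limit theorem for such sums holds under every absolutely continuous change of measure (Rényi, 1958). Thus $W_n\to\mathcal N(0,1)$ in law under $\bar P_{\theta_*}$.

**Step 2: the limiting constrained likelihood.** Let

$$Z(\theta)=\frac{d\bar P_\theta}{d\bar P_{\theta_*}}=e^{\ell(\theta)}\frac{P_{\theta_*}(\mathcal E)}{P_\theta(\mathcal E)},\qquad V(u)=Z\big(\theta_*+u/\sqrt N\big)^{1/2}.$$

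The process $V$ is continuous, because $\theta\mapsto P_\theta$ is continuous in total variation. By Proposition 3.1,

$$\bar{\mathbb E}\,V(u)\le e^{-cu^2},\qquad \bar{\mathbb E}\,\big(V(u)-V(u'))^2\le C(u-u')^2 .$$

Consider an interval $I$ of length at most one on which $|u|\ge r$. The largest increment of $V$ over its $i$th dyadic subdivision has mean at most $C2^{-i/2}$. Therefore, for each $j\ge0$,

$$\bar{\mathbb E}\sup_IV\le(2^j+1)e^{-cr^2}+C2^{-j/2}.$$

Choose $2^j$ of order $e^{2cr^2/3}$ and sum over the intervals covering $\{|u|\ge t\}$. This gives a constant $c_1>0$ with

$$\bar{\mathbb E}\sup_{|u|\ge t}V(u)\le Ce^{-c_1t^2}.\tag{5}$$

**Step 3: proof of (i) and (ii).** The middle term of (1) is never positive. At the true parameter, it tends to zero a.s. on $\mathcal E$, by Lévy's zero-one law. Comparing the CML estimator $(\hat\varphi,\hat\theta)$ with the true parameter and using (4), we get

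$$\frac n2\Psi\Big(\frac{Q_n(\hat\theta)}{n\hat\varphi^2}\Big)\le\log Z(\hat\theta)+\frac{W_n^2}2+o_P(1).\tag{6}$$

The left side is non-negative, so $Z(\hat\theta)^{1/2}\ge\exp(-W_n^2/4+o_P(1))$. By (5) and Markov's inequality,

$$\limsup_n\bar P\big(\sqrt N|\hat\theta-\theta_*|\ge t\big)\le\bar P\Big(\sup_{|u|\ge t}V\ge\tfrac12e^{-c_1t^2/2}\Big)+P\big(\mathcal N(0,1)^2\ge2c_1t^2\big)\le Ce^{-ct^2}.$$

The right side of (6) is bounded in probability, so $\hat\varphi\to1$. Hence $\log(\hat\sigma^2/\sigma_*^2)=-2\nu\log(\hat\theta/\theta_*)+o_P(1)$, which completes (i).

For (ii), repeat Steps 2 and 3 without conditioning, using the second part of Proposition 3.1.

**Step 4: proof of (iii).** By (4), $\hat\theta_{\rm ML}$ maximises $\ell$ up to $o_P(1)$. Let $\theta_1=\theta_-+\tau$, with $\tau=C_1T/N$ and $C_1$ to be chosen. Let $q$ be the quadratic form of Lemma A.2 for the pair $(\theta_-,\theta_1)$. That lemma and (3) give

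$$\sup_{\theta\ge\theta_1}\ell(\theta)\le\ell(\theta_1)+CT\le\ell(\theta_-)+2CT-q/2 .$$

Apply Lemma A.4 with $P=P_{\theta_*}$. By Chebyshev's inequality, $q\ge c\tau N=cC_1T$ with conditional probability at least $1-C/N$. For $C_1$ large, this event implies $\sup_{\theta\ge\theta_1}\ell(\theta)\le\ell(\theta_-)-1$, and (iii) follows. ∎

## 4 Finite designs in multidimensional input spaces

We now let $d$ be arbitrary. We assume that $\theta_*$ is known, and maximise the likelihoods over $\sigma^2\in(0,\infty)$. The design is the regular grid $\{0,\frac T{p-1},\dots,T\}^d$, with $p\ge6$ and $n=p^d$. Define

$$n_{\rm eff}=n+\frac{nN}{n+T^d}.$$

### 4.1 Number of observations

Without constraints, $n\hat\sigma^2_{\rm ML}/\sigma_*^2$ has a $\chi^2_n$ law for every $T$. Under the constraint, ML needs a sample size that grows faster than the volume of the domain.

**Proposition 4.1.** *(i) Given $Y\in\mathcal E$, with probability at least $1-3e^{-N}$,*

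$$\frac{\hat\sigma^2_{\rm ML}}{\sigma_*^2}\ge c\,\frac{n_{\rm eff}}n\qquad\text{and}\qquad\Big|\frac{\hat\sigma^2_{\rm ML}}{\sigma_*^2}-1\Big|\le C\Big(\sqrt{\frac Nn}+\frac Nn\Big).$$

*In particular, as $T\to\infty$, ML is consistent if $n/N\to\infty$ and tends to infinity if $n/N\to0$.*

*(ii) For every $t>0$,*

$$P\Big(\Big|\frac{\sigma_*}{\hat\sigma_{\rm CML}}-1\Big|\ge\frac t{\sqrt{n_{\rm eff}}}\ \Big|\ Y\in\mathcal E\Big)\le Ce^{-ct^2}+3e^{-N}.$$

*In particular, CML is consistent as $T\to\infty$ for every choice of $p=p(T)\ge6$.*

*Proof.* (i) Let $\mathbf z$ be the data vector whitened by its true unconstrained covariance. Let $R=|\mathbf z|$, so that $R^2=n\hat\sigma^2_{\rm ML}/\sigma_*^2$. Without conditioning,

$$P\big(|R^2-n|>2\sqrt{nx}+2x\big)\le2e^{-x}\qquad(x>0)$$

(Laurent and Massart, 2000). By Lemma A.1, $P(Y\in\mathcal E)\ge e^{-CN}$. Taking $x=(C+1)N$ proves the second inequality, outside an event of conditional probability at most $2e^{-N}$.

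If $n\ge C_2N$ with $C_2$ large, that inequality gives $R^2\ge n/2\ge c\,n_{\rm eff}$. If $n<C_2N$, then $nN/(n+T^d)\ge c\,n_{\rm eff}$, and we use Lemma A.5.

(ii) Let $G(\mathbf z)=P(Y\in\mathcal E\mid\mathbf z)$. This is the Gaussian measure of a closed convex set translated linearly in $\mathbf z$, so $G$ is log-concave and upper semicontinuous. Write $\mathbf z=R\mathbf u$. Given $\mathbf u$ and $Y\in\mathcal E$, the density of $R$ is proportional to

$$w(r)=r^{n-1}e^{-r^2/2}G(r\mathbf u).$$

Because $\mathcal E$ is a cone, the constrained model is a scale family. Its likelihood at $\sigma$ is proportional to $rw(r)$, with $r=R\sigma_*/\sigma$. Let $r_0$ and $r_1$ be the unique maximisers of $w(r)$ and $rw(r)$. Then

$$\sigma_*/\hat\sigma_{\rm CML}=r_1/R .$$

The function $-\log w$ is $1$-strongly convex, and $1/r_1$ is a subgradient of it at $r_1$. Since $w(r_0)\ge w(r_1)$,

$$\tfrac12(r_1-r_0)^2\le(r_1-r_0)/r_1\le1 .$$

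Moreover, $w(r)e^{(r-r_0)^2/2}$ is non-increasing as $r$ moves away from $r_0$ on either side. Hence $|R-r_0|$ is stochastically dominated by $|\mathcal N(0,1)|$. It follows that

$$\bar P\big(|R-r_1|\ge\sqrt2+t\big)\le2e^{-t^2/2}.$$

We conclude with the bound $R^2\ge c\,n_{\rm eff}$ from (i). Finally, $n_{\rm eff}\ge N/(2T^d)\to\infty$. ∎

### 4.2 Number of knots

In practice, the constraint is imposed on the vector $\boldsymbol\xi$ of values at $m$ knots, in the form $\boldsymbol\xi\in\mathcal C$. The estimator implemented by López-Lopera et al. (2018) maximises the density of the data given $\boldsymbol\xi\in\mathcal C$. With too few knots, it loses the advantage found above.

**Proposition 4.2.** *Let $n\ge T^d$. Given $Y\in\mathcal E$, the following holds with probability at least $1-3e^{-N}$. Take any $m$ knots that include the design points, and any convex cone $\mathcal C\subset\mathbb R^m$ with non-empty interior. Then either the finite-dimensional constrained likelihood vanishes identically, or each of its maximisers satisfies*

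$$\hat\sigma^2\ge c\,\sigma_*^2\,N/m .$$

*Proof.* Let $\boldsymbol\Gamma$ be the correlation matrix at the knots. Let $F$ be the set of vectors in $\mathcal C$ that agree with the data. Since $P(\boldsymbol\xi\in\mathcal C)$ does not depend on $\sigma$, the likelihood is proportional to

$$\int_F\sigma^{-m}\exp\Big(-\frac{\boldsymbol\xi^\top\boldsymbol\Gamma^{-1}\boldsymbol\xi}{2\sigma^2}\Big)\,d\boldsymbol\xi,$$

where the integral is over the $m-n$ unobserved coordinates.

On $F$ we have $\boldsymbol\xi^\top\boldsymbol\Gamma^{-1}\boldsymbol\xi\ge n\hat\sigma^2_{\rm ML}$. The integrand is therefore strictly increasing in $\sigma^2$ below $n\hat\sigma^2_{\rm ML}/m$. The result follows from Proposition 4.1(i), since $n_{\rm eff}\ge N/2$. ∎

## 5 Conclusions

For one-dimensional Matérn processes with $\nu>\kappa$, monotonicity and convexity increase the information about the variance and the correlation length by a power of the domain size. With dense data, CML extracts this information at the optimal rate, whereas ML is inconsistent as the domain grows. This is compatible with the earlier fixed-domain results, which concern consistently estimable parameters at fixed $T$. Proposition 4.1 shows that, for the variance on grid designs, the guarantee for ML takes effect only beyond order $N$ observations.

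Some questions remain open. Proposition 3.3 takes $n\to\infty$ before $T\to\infty$, and we do not determine how large $n$ must be. Lemma A.3 is specific to $d=1$. We prove no lower bound matching Proposition 4.1(ii), and we do not decide consistency of ML for all finite limits of $n/N$. Finally, the squared exponential kernel is outside our assumptions.

## Appendix A: Supporting lemmas

We use standard properties of Gaussian measures, including log-concavity and Anderson's inequality (Bogachev, 1998), together with two published results.

**Small balls.** If the unit ball of the reproducing kernel Hilbert space of a Gaussian measure has metric entropy $O(\varepsilon^{-\alpha})$ with $0<\alpha<2$, then the centred ball of radius $\varepsilon\le1$ has measure at least $\exp(-C\varepsilon^{-2\alpha/(2-\alpha)})$ (Li and Linde, 1999). For the embedding of $H^s$ into $C^\kappa([0,1]^d)$, one has $\alpha=d/(s-\kappa)$ (Edmunds and Triebel, 1996). Hence a GP $U_0$ with spectral density $(1+|\omega|^2)^{-s}$ satisfies

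$$P\big(\|U_0\|_{C^\kappa([0,1]^d)}\le\varepsilon\big)\ge\exp\big(-C\varepsilon^{-d/(\nu-\kappa)}\big).\tag{7}$$

**Variance bound.** If a standard Gaussian law on $\mathbb R^k$ is reweighted by a log-concave function, then $\operatorname{var}F\le\mathbb E|\nabla F|^2$ for smooth $F$ (Brascamp and Lieb, 1976). Under $\bar P$, any finite family $(\zeta_{v_i})$ with orthonormal $v_i$ has such a law. In particular, $\overline{\operatorname{var}}\,\zeta_v\le\|v\|^2$.

**Lemma A.1.** *There is $g\in C_c^\infty((0.4,0.6)^d)$, independent of $T$, such that $\int gU\ge0$ on $\mathcal E$ and, for every admissible $P$,*

$$P(\mathcal E)\ge e^{-CN},\qquad\bar P\Big(\int gU\le c\Big)\le e^{-N}.$$

*Proof.* Let $f\in C_c^\infty(\mathbb R^d)$ coincide on the unit cube with $\sum_ix_i$ if $\kappa=1$, and with $d|x|^2/2$ if $\kappa=2$. The $C^\kappa$ ball of radius one around $f$ is contained in $\mathcal E$. By the Cameron–Martin formula and symmetry,

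$$P(\mathcal E)\ge e^{-\|f\|^2/2}\,P(\|U\|_{C^\kappa}\le1).$$

We have $\|f\|^2\le CN$ by (2). Also, $S_{\theta_-}\le M^{2(\nu-\kappa)}(1+|\omega|^2)^{-s}$ when $\theta_-T\ge1$. Anderson's inequality and (7), with $\varepsilon=M^{-(\nu-\kappa)}$, give the first bound.

Let $B_0=[0.45,0.55]^d$. Choose $\psi\in C_c^\infty((0.4,0.6)^d)$ with $\psi\ge\mathbf 1_{B_0}$. Set $g=(-1)^\kappa\partial_1^\kappa\psi$ and $X=\partial_1^\kappa U$. On $\mathcal E$ we have $X\ge0$, so

$$\int gU=\int\psi X\ge\int_{B_0}|X| .$$

Let $J=\lceil M\rceil$, and cut $B_0$ into $J^d$ equal cubes with lower corners $z_j$. Fix a non-zero $b\in C_c^\infty((0,1)^d)$, and let $b_j(x)=J^{-\kappa}b(10J(x-z_j))$. The supports are disjoint, so

$$\Big\|\sum_ja_jb_j\Big\|_{H^r}^2\le CJ^{2r-2\kappa-d}|a|^2$$

for integers $0\le r\le\lceil s\rceil$, and for $r=s$ by interpolation. By (2), $\|\sum_j a_jb_j\|^2\le C|a|^2$.

Define $\gamma_j(U)=\int X\,\partial_1^\kappa b_j\big/\int(\partial_1^\kappa b_j)^2$. Then $\gamma_j(b_l)=\delta_{jl}$, so the Cauchy–Schwarz inequality in $\mathcal H$ gives

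$$\operatorname{var}\sum_ja_j\gamma_j(U)\ge\frac{|a|^4}{\|\sum_ja_jb_j\|^2}\ge c|a|^2 .$$

The density of $(\gamma_j(U))_j$ is therefore at most $C^{J^d}$. Furthermore, $\sum_j|\gamma_j(U)|\le CN\int_{B_0}|X|$. The formula for the volume of an $\ell^1$ ball yields, for small $\varepsilon$,

$$P\Big(\int_{B_0}|X|\le\varepsilon\Big)\le\frac{(CN\varepsilon)^{J^d}}{(J^d)!}\le(C\varepsilon)^N .$$

Divide by $P(\mathcal E)\ge e^{-CN}$ and take $\varepsilon$ to be a small constant. ∎

**Lemma A.2.** *Let $d=1$, $\theta_-\le\theta<\theta'\le\theta_+$ and $\tau=\theta'-\theta$. There are an orthonormal basis $(u_i)$ of $(\mathcal H,\langle\cdot,\cdot\rangle_\theta)$ and numbers $\lambda_i\ge0$ such that*

$$D(u,v):=\langle u,v\rangle_{\theta'}-\langle u,v\rangle_\theta=\sum_i\lambda_i\langle u,u_i\rangle_\theta\langle v,u_i\rangle_\theta,$$

$$\sup_i\lambda_i\le C\tau,\qquad\sum_i\lambda_i\le C\tau T,\qquad\sum_i\lambda_i^2\ge c\tau^2T .$$

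*If $\zeta_i$ is the functional associated with $u_i$ under $P_\theta$, and $q=\sum_i\lambda_i\zeta_i^2$, then*

$$\frac{dP_{\theta'}}{dP_\theta}=e^{-q/2}\prod_i(1+\lambda_i)^{1/2}.$$

*Except for the lower bound on $\sum_i\lambda_i^2$, the same holds for $U$ restricted to any finite set.*

*Proof.* The difference $K_\theta-K_{\theta'}$ is the covariance of a stationary GP $W$. Its spectral density $S_W$ lies between two constant multiples of $\tau N^{-1}(1+\omega^2/T^2)^{-s-1}$. Define an operator $B$ on $\mathcal H$ by

$$\langle Bv,v\rangle_\theta=\operatorname{var}_\theta\zeta_v-\operatorname{var}_{\theta'}\zeta_v,$$

where $\zeta_v$ is the functional associated with $v$ under $P_\theta$. Comparing spectral densities gives $0\le B\le\min(C\tau,1-c)$.

Let $\chi\in C_c^\infty(\mathbb R)$ equal one on $[0,1]$. Consider the compression of $B$ to the span of finitely many functions $K_\theta(\cdot-x_i)$. Its trace is the expected squared norm of the minimal-norm interpolant of $W$ at the $x_i$. Since $\chi W$ is an interpolant, (2) bounds this trace by

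$$CN\iint(1+\omega^2/T^2)^s\,|\mathcal F\chi(\omega-\omega')|^2\,S_W(\omega')\,d\omega\,d\omega'\le C\tau\int\frac{d\omega'}{1+\omega'^2/T^2}\le C\tau T .$$

Here we used $1+\omega^2/T^2\le2(1+\omega'^2/T^2)(1+|\omega-\omega'|^2)$. Letting the points become dense gives $\operatorname{tr}B\le C\tau T$.

Let $(\beta_i,u_i)$ be the eigenpairs of $B$. The $\zeta_i$ are independent under both laws, with variances $1$ under $P_\theta$ and $1-\beta_i$ under $P_{\theta'}$. Setting $\lambda_i=\beta_i/(1-\beta_i)$ gives both formulas and both upper bounds. For a finite set, diagonalise the compression instead.

For the lower bound, take $\lfloor T\rfloor$ disjoint translates in $[0,1]$ of a fixed smooth bump rescaled to width $1/T$. Every $w$ in their span satisfies $\|w'\|_{L^2}\le CT\|w\|_{L^2}$. Jensen's inequality for $x\mapsto(1+x)^{-s-1}$ then gives

$$\operatorname{var}\int wW\ge c\tau N^{-1}\|w\|^2_{L^2}\ge c\tau\operatorname{var}_\theta\int wU .$$

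By the min-max principle, at least $\lfloor T\rfloor$ eigenvalues of $B$ are at least $c\tau$. ∎

The next lemma is the main step. It gives a partial converse to the inequality $\overline{\operatorname{var}}\,\zeta_v\le\|v\|^2$.

**Lemma A.3.** *Let $d=1$, and let $g$ be as in Lemma A.1. For every $\eta\in(0,1)$ there is $C_\eta$, independent of $T$, such that for every admissible $P$ and every $v\in\mathcal H$,*

$$|\langle v,g\rangle|\le\sqrt N\Big(\eta\|v\|+C_\eta\big(\overline{\operatorname{var}}\,\zeta_v\big)^{1/2}\Big).$$

*Proof.* Write $g=(g+Lx^\kappa)-Lx^\kappa$, with $L$ a large constant. It then suffices to prove the inequality for a fixed smooth $f$ in place of $g$, where $f^{(\kappa)}>0$ and the derivatives of order less than $\kappa$ vanish at $0$. It also suffices to obtain $C\eta$ in place of $\eta$.

**Step 1: directions that affect the constraint locally.** Let $J=\lceil N\rceil$. Choose $b\in C_c^\infty((-1,1))$ with $b\ge0$ and $\sum_{j\in\mathbb Z}b(\cdot-j)=1$. For $0\le j\le J$, let $e_j$ be the $\kappa$-fold integral from $0$ of $f^{(\kappa)}(x)b(Jx-j)$. Then $\sum_je_j=f$ on $[0,1]$.

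Let $h=\chi\sum_ja_je_j$, where $\chi$ is a fixed smooth cutoff equal to one on $[0,1]$. At most two bumps overlap at any point, so

$$\|h\|^2_{H^r}\le CJ^{2(r-\kappa)-1}|a|^2$$

for integers $\kappa\le r\le\lceil s\rceil$, and for $r=s$ by interpolation. In particular, $\|h\|_{L^2}^2\le C|a|^2/J$. Since $M=N$, (2) gives

$$\Big\|\sum_ja_je_j\Big\|^2\le C|a|^2.\tag{8}$$

Let $\mathcal J$ be the set of even indices, or the set of odd indices. The sets $I_j=\{x\in[0,1]:e_j^{(\kappa)}(x)>0\}$, $j\in\mathcal J$, are non-empty and disjoint. The Gram matrix $\mathbf G$ of $(e_j)_{j\in\mathcal J}$ is thus invertible, and $\mathbf G\le C\mathbf I$ by (8). Under $P$, decompose

$$U=U^\perp+\sum_{j\in\mathcal J}a_je_j,\qquad a\sim\mathcal N(0,\mathbf G^{-1})\ \text{independent of }U^\perp .$$

Define the slacks $r_j=\inf_{I_j}U^{(\kappa)}/e_j^{(\kappa)}$. Each $r_j$ equals $a_j$ plus a function of $U^\perp$. Given $U^\perp$, the event $\mathcal E$ is either empty or equal to $\{r_j\ge0\text{ for all }j\in\mathcal J\}$.

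Consequently, under $\bar P$ and given $U^\perp$, the vector $r$ has a density proportional to $e^{-\Phi(r)}$ on $[0,\infty)^{\mathcal J}$, where $\Phi$ is quadratic with Hessian $\mathbf G$. Also, $\zeta_v$ equals $\sum_j\langle v,e_j\rangle r_j$ plus a function of $U^\perp$.

**Step 2: few slacks are small.** Any $l$ coordinates of $a$ have covariance at least $c\mathbf I$, hence joint density at most $C^l$. The probability that $l$ given slacks all lie in $[0,\delta]$ is therefore at most $(C\delta)^l$. By a union bound and Lemma A.1,

$$\bar P\big(\#\{j\in\mathcal J:r_j\le\delta\}\ge\eta^2N\big)\le e^{CN}2^{J+1}(C\delta)^{\eta^2N}.$$

Fix $\delta=\delta(\eta)\in(0,1)$ so small that the right side is at most $\eta^2$ for all $N\ge1$. Then $\sum_j\bar P(r_j\le\delta)\le C\eta^2N$.

Let $\rho:[0,\infty)\to[0,1]$ be smooth, with $\rho(0)=0$, $\rho=1$ on $[\delta,\infty)$ and $|\rho'|\le2/\delta$. Let $p_j=\bar{\mathbb E}\rho(r_j)$. By (8),

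$$\Big\|\sum_{j\in\mathcal J}(1-p_j)e_j\Big\|^2\le C\sum_{j\in\mathcal J}(1-p_j)\le C\eta^2N.\tag{9}$$

**Step 3: integration by parts.** Let $\boldsymbol\rho=(\rho(r_j))_{j\in\mathcal J}$ and

$$\Sigma=\sum_{j\in\mathcal J}\big(\rho(r_j)\,\partial_j\Phi(r)-\rho'(r_j)\big).$$

Because $\rho(0)=0$, integration by parts on the orthant has no boundary term. For smooth $F$ that has polynomial growth together with its gradient,

$$\bar{\mathbb E}[\Sigma F(r)\mid U^\perp]=\bar{\mathbb E}[\boldsymbol\rho\cdot\nabla F(r)\mid U^\perp].$$

Taking $F$ constant, and then linear, shows that

$$\overline{\operatorname{cov}}(\Sigma,\zeta_v)=\sum_{j\in\mathcal J}p_j\langle v,e_j\rangle .$$

Taking $F=\Sigma$ shows that

$$\bar{\mathbb E}\,\Sigma^2=\bar{\mathbb E}\Big[\boldsymbol\rho^\top\mathbf G\boldsymbol\rho+\sum_j\big((\rho\rho')(r_j)\,\partial_j\Phi-(\rho\rho'')(r_j)\big)\Big]=\bar{\mathbb E}\Big[\boldsymbol\rho^\top\mathbf G\boldsymbol\rho+\sum_j\rho'(r_j)^2\Big]\le\frac{CN}{\delta^2}.$$

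The second equality is one more integration by parts. By the Cauchy–Schwarz inequality,

$$\Big|\Big\langle v,\sum_{j\in\mathcal J}p_je_j\Big\rangle\Big|\le C\delta^{-1}\sqrt N\,\big(\overline{\operatorname{var}}\,\zeta_v\big)^{1/2}.$$

Combine this with (9), and add the bounds for the even and the odd indices. ∎

**Lemma A.4.** *Let $d=1$, and let $\theta,\theta',\tau,q$ be as in Lemma A.2. Let $P$ be admissible and equivalent to $P_\theta$. Then*

$$\bar{\mathbb E}\,q\ge c\tau N,\qquad c\tau^2N\le\overline{\operatorname{var}}\,q\le C\tau^2N .$$

*Proof.* For $v\in\mathcal H$ and $t>0$, Jensen's inequality gives $t\,\bar{\mathbb E}\zeta_v\le t^2\|v\|^2/2-\log P(\mathcal E)$. Optimising in $t$ and using Lemma A.1, we find that the conditional mean $\mu=\bar{\mathbb E}U$ belongs to $\mathcal H$, with $\|\mu\|^2\le CN$. Lemma A.1 also gives $\int g\mu\ge c$.

We first bound $D(\mu,g)$ from below. Let $h_\theta=N\theta^{2s}K_\theta*g$. Since $g$ is supported in $[0,1]$, the reproducing property gives

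$$\langle\mu,h_\theta\rangle_\theta=N\theta^{2s}\int g\mu .$$

We have $\mathcal Fh_\theta=(1+\omega^2/(\theta T)^2)^{-s}\mathcal Fg$. This multiplier differs from one by at most $C\omega^2/T^2$, and its derivative in $\theta$ obeys the same bound. By (2),

$$\|g-h_\theta\|\le C\sqrt N/T^2,\qquad\|h_\theta-h_{\theta'}\|\le C\tau\sqrt N/T^2 .$$

Now write

$$D(\mu,g)=N(\theta'^{2s}-\theta^{2s})\int g\mu+D(\mu,g-h_\theta)+\langle\mu,h_\theta-h_{\theta'}\rangle_{\theta'} .$$

The form $D$ has norm at most $C\tau$, so the last two terms are $O(\tau N/T^2)$. Hence

$$D(\mu,g)\ge c_3\tau N\tag{10}$$

for a constant $c_3>0$.

Define $A:\mathcal H\to\ell^2$ by $Au=(\sqrt{\lambda_i}\langle u,u_i\rangle_\theta)_i$, where $\mathcal H$ carries the inner product of $P$. By Lemma A.2 and the equivalence of norms, its operator and Hilbert–Schmidt norms satisfy

$$\|A\|^2\le C\tau,\qquad\|A\|_{\rm HS}^2\le C\tau T .$$

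Let $\Xi=(\sqrt{\lambda_i}\zeta_i)_i$, so that $q=|\Xi|^2$ and $\bar{\mathbb E}\,\Xi=A\mu$. Since $D(g,g)\le C\tau N$, (10) gives

$$\bar{\mathbb E}\,q\ge|A\mu|^2=D(\mu,\mu)\ge\frac{D(\mu,g)^2}{D(g,g)}\ge c\tau N .$$

For the variance, let $v=A^*A\mu$. Then $\|v\|\le C_3\tau\sqrt N$ for a constant $C_3$, and

$$q=2\zeta_v-|A\mu|^2+|\Xi-A\mu|^2 .$$

Apply the Brascamp–Lieb inequality to finitely many coordinates of $\Xi$, and pass to the limit in $L^2$. This gives

$$\overline{\operatorname{var}}\,|\Xi-A\mu|^2\le4\|A\|^2\,\bar{\mathbb E}|\Xi-A\mu|^2\le4\|A\|^2\|A\|_{\rm HS}^2\le C\tau^2T,$$

and also $\overline{\operatorname{var}}\,\zeta_v\le C\tau^2N$.

Finally, $\langle v,g\rangle=D(\mu,g)\ge c_3\tau N$. Lemma A.3, with a fixed $\eta\le c_3/(2C_3)$, yields $\overline{\operatorname{var}}\,\zeta_v\ge c\tau^2N$. Since $T/N\to0$, both bounds on $\overline{\operatorname{var}}\,q$ follow for $T\ge T_0$. ∎

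**Lemma A.5.** *In the setting of Section 4, given $Y\in\mathcal E$, with probability at least $1-e^{-N}$,*

$$\frac{\hat\sigma^2_{\rm ML}}{\sigma_*^2}\ge\frac{cN}{n+T^d}.$$

*Proof.* Let $\mathbf U$ be the vector of values of $U$ on the rescaled grid, and let $L=10^{d/2}|\mathbf U|/\sqrt n$. Every closed axis-parallel subcube of side $1/5$ contains at least $10^{-d}n$ grid points. It therefore contains a point where $|U|\le L$.

We claim that, on $\mathcal E$, $|U|\le3L$ throughout $B_1=[0.4,0.6]^d$. For $\kappa=1$, compare with points chosen as above in $[0,0.2]^d$ and $[0.8,1]^d$.

For $\kappa=2$, choose such a point in each of the $2^d$ corner subcubes. Their convex hull contains $[0.2,0.8]^d$, so $U\le L$ there. Choose also $z\in B_1$ with $|U(z)|\le L$. For $x\in B_1$, we then have $U(x)\ge2U(z)-U(2z-x)\ge-3L$, which proves the claim.

Since $g$ is supported in $B_1$, Lemma A.1 gives $|\mathbf U|^2\ge cn$ with conditional probability at least $1-e^{-N}$.

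Let $\Delta=1/(p-1)$, and let $\mathbf K$ be the unconstrained covariance matrix of $\mathbf U$. Its largest eigenvalue is at most the supremum of the spectral density of the sampled process:

$$\lambda_{\max}(\mathbf K)\le\sup_\omega\Delta^{-d}\sum_{l\in\mathbb Z^d}S_{\theta_*}(\omega+2\pi l/\Delta)\le\frac{C\Delta^{-d}\big(1+(T\Delta)^d\big)}N\le\frac{C(n+T^d)}N .$$

The result follows from $n\hat\sigma^2_{\rm ML}/\sigma_*^2=\mathbf U^\top\mathbf K^{-1}\mathbf U\ge|\mathbf U|^2/\lambda_{\max}(\mathbf K)$. ∎
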